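# A short consistency proof for inductive linearizations, and a corrected converse

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive linearization of a binary quadratic program is obtained by multiplying linear constraints with positive coefficients by variables or their complements. The main theorem of Mallach (2021) asserts that the linearization variables equal the corresponding products at all integer solutions if and only if three conditions hold. A short proof of sufficiency is given under the original assumptions. It uses one elementary observation twice, for equations and inequalities alike. Necessity is shown to be false as stated, even for two assignment equations. It is proved for systems of inequalities in which no induced product vanishes at all integer solutions. For arbitrary systems, the conditions are shown to characterize consistency for all non-negative right hand sides once the equations are relaxed to inequalities.

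**Keywords** Binary quadratic programming · Mixed-integer programming · Linearization

**Mathematics Subject Classification** 90C09 · 90C11 · 90C20

## 1 Introduction

This paper concerns binary quadratic programs (BQPs) whose variables $x_i$, $i \in N := \{1,\dots,n\}$, are subject to linear constraints. The inductive linearization technique of Mallach (2021) multiplies some of these constraints by factors $x_j$ or $1-x_j$, and replaces each resulting product $x_ix_j$ by a continuous variable $y_{ij} \in [0,1]$. The outcome is *consistent* if it enforces $y_{ij} = x_ix_j$ at every integer solution.

The technique rests on Theorem 4 of that article. For constraints with positive coefficients, it asserts that consistency is equivalent to three conditions on the multipliers.

We give a short proof that the conditions are sufficient, in the full generality of that theorem. The original proof needs a separate argument by contradiction for equations. Ours has no such branch, and it replaces the case analysis on $(x_i,x_j)$ by two applications of one observation. The same lines also prove Theorems 6 and 7 of Mallach (2021) on linear relaxations.

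The converse cannot be proved as published, because it is false. We prove it for systems of inequalities in which every induced product equals one at some integer solution, and show that neither restriction can be dropped. For systems with equations, we prove necessity for individual pairs under explicit hypotheses. We also obtain an equivalence for all systems by relaxing the equations to inequalities and letting the right hand sides vary.

Sect. 2 reviews the earlier arguments. Sect. 3 describes the technique and contains the proofs of both directions. Sect. 4 gives the counterexamples, and Sect. 5 concludes.

## 2 Linearization methods and earlier consistency proofs

The "standard linearization" of Glover and Woolsey (1974) imposes

$$\max\{0,\, x_i + x_j - 1\} \;\le\; y_{ij} \;\le\; \min\{x_i,\, x_j\}. \tag{1}$$

For binary $x_i$ and $x_j$, both bounds equal $x_ix_j$. Adams and Sherali (1986) showed that these inequalities are implied when suitable constraints are multiplied by all variables and their complements. Sparse choices of multipliers were proposed for assignment equations by Liberti (2007) and revised by Mallach (2018a). They were extended to equations with positive coefficients in Mallach (2017), and to inequalities in Mallach (2018b, 2021).

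The last two papers contain the only proofs of the general sufficiency statement known to us, and they follow the same plan. The cases $x_j = 0$ and $x_i = 0$ come first. The case $x_i = x_j = 1$ is then split according to the type of constraint. For an equation, one assumes $y_{ij} < 1$ and traces the resulting excess to another variable to reach a contradiction. For an inequality, one examines the signs of the terms. Necessity is argued informally.

Our ingredients are not new. The sign argument is that of Mallach's inequality case, and we derive (1) in the same order as his Theorem 7 does for unit coefficients. Punnen and Kaur (2024) use the same sign argument for weighted aggregations of (1). It is also a standard fact of the reformulation-linearization technique that an equation multiplied by $x_j$ need not be multiplied by $1-x_j$ as well (cf. Sherali and Adams 1999). The simplification comes from adding this redundant product back, after which the sign argument covers everything.

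## 3 Consistency of inductive linearizations

Let $K = K_E \cup K_I$ index the selected constraints

$$\sum_{h \in I_k} a_k^h x_h = b_k \qquad \text{for all } k \in K_E, \tag{2}$$

$$\sum_{h \in I_k} a_k^h x_h \le b_k \qquad \text{for all } k \in K_I, \tag{3}$$

where $I_k \subseteq N$, $a_k^h > 0$ for $h \in I_k$, and $b_k \ge 0$. These are the sign assumptions of the original theorem. Other signs are reduced to them by complementing variables. An *integer solution* is a vector $x \in \{0,1\}^n$ satisfying (2) and (3). Further constraints of the BQP only remove solutions, so they do not affect sufficiency.

An equation has a set $M_k^E \subseteq N$ of multipliers. An inequality has two sets $M_k^+, M_k^- \subseteq N$, for the factors $x_j$ and $1-x_j$ respectively. Any of these sets may be empty. With $y_{ij}$ and $y_{ji}$ denoting the same variable, the *linearization constraints* are $0 \le y \le 1$ and

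$$\sum_{h \in I_k} a_k^h y_{hj} = b_k x_j \qquad \text{for all } j \in M_k^E,\ k \in K_E, \tag{4}$$

$$\sum_{h \in I_k} a_k^h y_{hj} \le b_k x_j \qquad \text{for all } j \in M_k^+,\ k \in K_I, \tag{5}$$

$$\sum_{h \in I_k} a_k^h (x_h - y_{hj}) \le b_k (1 - x_j) \qquad \text{for all } j \in M_k^-,\ k \in K_I. \tag{6}$$

At an integer solution, the true products $y_{ij} = x_ix_j$ satisfy these constraints. The linearization is *consistent* if, at every integer solution, no other $y$ does.

For $k \in K_E$, put $M_k^+ := M_k^- := M_k^E$, and let

$$Q^+ := \bigcup_{k \in K} I_k \times M_k^+, \qquad Q^- := \bigcup_{k \in K} I_k \times M_k^-.$$

The set $Q$ of induced products consists of the pairs in $Q^+ \cup Q^-$ and their reversals. Squares $(i,i)$ are allowed. In this notation, Mallach's conditions require the following for all $(i,j) \in Q$.

**Condition 1** $(i,j) \in Q^+$.

**Condition 2** $(j,i) \in Q^+$.

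**Condition 3** $(i,j) \in Q^-$ or $(j,i) \in Q^-$.

He lists only the pairs with $i \le j$. This makes no difference, as the three conditions together are symmetric in $i$ and $j$.

### 3.1 Sufficiency

**Theorem 1** *If Conditions 1–3 hold, then the linearization is consistent.*

**Proof** We use the following observation.

> $(\ast)$ Let $f \in \{0,1\}$, and let $t_h \in [0,1]$ for $h \in I_k$. If $\sum_{h \in I_k} a_k^h t_h \le b_k f$, then $t_h \le f$ for all $h \in I_k$.

For $f = 1$ there is nothing to prove. For $f = 0$, non-negative terms whose sum is at most zero must vanish.

Let $x$ be an integer solution, and let $y$ satisfy the linearization constraints. Then (5) and (6) hold for $k \in K_E$ too: the first by (4), and the second by subtracting (4) from (2).

Applied to (5), observation $(\ast)$ gives $y_{ij} \le x_j$ on $Q^+$. By Conditions 1 and 2, we have $y_{ij} \le \min\{x_i,x_j\}$ on $Q$.

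In particular, every difference $x_h - y_{hj}$ in (6) lies in $[0,1]$. Applied to (6), observation $(\ast)$ therefore gives $x_i - y_{ij} \le 1 - x_j$ on $Q^-$. This inequality is symmetric in $i$ and $j$, so by Condition 3 it holds on $Q$.

Thus (1) holds on $Q$, and $y_{ij} = x_ix_j$. $\square$

**Remark 1** If $a_k^h \ge b_k$ for all $k \in K$ and $h \in I_k$, then $(\ast)$ holds for every $f \in [0,1]$, because $a_k^h t_h \le b_k f \le a_k^h f$. Under Conditions 1–3, the proof then yields (1) for every $x \in [0,1]^n$ satisfying (2). Applied to a subsystem with $a_k^h = b_k = 1$, this gives Theorems 6 and 7 of Mallach (2021), and it allows equations and inequalities to be mixed.

### 3.2 Necessity

For the converse, we start from the true products and change a single entry. Let $e_j$ denote the $j$-th unit vector.

**Theorem 2** *Let the linearization be consistent, let $(i,j) \in Q$, and let $z \in \{0,1\}^n$ satisfy (3) and $z_i = z_j = 1$.*

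*(a) If $z$ is an integer solution, then Condition 3 holds for $(i,j)$.*

*(b) If $z - e_j$ is an integer solution and $y_{ij}$ occurs in no equation (4), then Condition 1 holds for $(i,j)$.*

**Proof** (a) If Condition 3 fails, then $y_{ij}$ occurs in neither (4) nor (6). Take $x = z$ with its true products, and lower $y_{ij}$ from $1$ to $0$. This preserves (5), contradicting consistency.

(b) Suppose that $(i,j) \notin Q^+$. Take $x = z - e_j$ with its true products, and raise $y_{ij}$ from $0$ to $1$. This preserves (4) and (6). Since $(i,j) \notin Q^+$, a constraint (5) containing $y_{ij}$ must have the multiplier $x_i$, with $i \ne j$. Then $x_i = 1$ and $y_{hi} = z_h$ for all $h \in I_k$, so this constraint is just (3) evaluated at $z$. All constraints remain satisfied, again contradicting consistency. $\square$

**Corollary 3** *(a) Suppose that $K_E = \emptyset$ and that every product in $Q$ equals one at some integer solution. Then the linearization is consistent if and only if Conditions 1–3 hold.*

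*(b) In an arbitrary system (2)–(3), replace each equation by the corresponding $\le$-inequality with $M_k^+ = M_k^- = M_k^E$. Conditions 1–3 hold for the given system if and only if the linearization of the new system is consistent for all right hand sides $b \ge 0$.*

**Proof** (a) Sufficiency is Theorem 1. Conversely, given $(i,j) \in Q$, choose an integer solution $z$ with $z_i = z_j = 1$. As the coefficients are positive, $z - e_j$ is an integer solution too. Theorem 2 yields Conditions 1 and 3. Condition 2 is Condition 1 for $(j,i)$.

(b) Neither the replacement nor a change of $b$ alters $Q^+$ or $Q^-$. Sufficiency thus follows from Theorem 1. For necessity, apply (a) with $b_k = \sum_{h \in I_k} a_k^h$, which makes every binary vector an integer solution. $\square$

## 4 Counterexamples to unrestricted necessity

### 4.1 Two assignment equations

If $y_{ij}$ occurs in an equation (4), then Condition 3 and one of Conditions 1 and 2 hold for $(i,j)$ by definition. The remaining condition can fail in a consistent linearization.

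Multiply $x_1 + x_2 = 1$ by $x_3$ and $x_4$, and multiply $x_3 + x_4 = 1$ by $x_1$ only. This gives

$$y_{13} + y_{23} = x_3, \qquad y_{14} + y_{24} = x_4, \qquad y_{13} + y_{14} = x_1.$$

Since $x_2$ is not a multiplier, Condition 2 fails for $(2,3)$ and $(2,4)$. However, adding the first two equations and subtracting the third yields

$$y_{23} + y_{24} = x_3 + x_4 - x_1 = x_2.$$

This is the equation that the missing multiplier would have produced. Including that multiplier leaves $Q$ unchanged and establishes Conditions 1–3. By Theorem 1, the three equations were therefore already consistent.

Hence the "only if" part of Theorem 4 in Mallach (2021) is false, as is the necessity claim for assignment constraints in Mallach (2018a). No product in the example is constant on the integer solutions. The published argument overlooks that a combination of constraints can tie $y_{ij}$ to a factor even if no single constraint does.

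The dependency used here is the familiar one between the row and column sums of a matrix. Related redundancies caused by multiplied equations are exploited by Liberti and Pantelides (2006).

### 4.2 A product that always vanishes

The second hypothesis of Corollary 3(a) cannot be dropped either. Multiply $x_1 \le 1$ by $x_2$ and $x_2 \le 1$ by $x_1$, and include $x_1 + x_2 \le 1$ without multipliers. At every integer solution, $0 \le y_{12} \le \min\{x_1,x_2\} = 0$. The linearization is thus consistent, although $Q^- = \emptyset$ and Condition 3 fails.

### 4.3 Other conditions

Unless $\mathrm{P} = \mathrm{NP}$, the unrestricted equivalence cannot be restored by any other conditions that are testable in polynomial time.

**Proposition 4** *Deciding consistency is coNP-hard, even for two equations and one multiplier.*

**Proof** It is NP-complete to decide whether some of the positive integers $c_1,\dots,c_m$ sum to a given positive integer $d$ (Karp 1972). Put $u = m+1$ and $v = m+2$, and consider

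$$\sum_{h=1}^m c_h x_h + d\,x_u = d, \qquad x_u + x_v = 1.$$

Multiply only the second equation by $x_v$, obtaining $y_{uv} + y_{vv} = x_v$. If $x_v = 0$, this forces the true products. If $x_v = 1$, it admits the wrong values $y_{uv} = 1$ and $y_{vv} = 0$. So the linearization is inconsistent exactly if some integer solution has $x_v = 1$, that is, exactly if some of the $c_h$ sum to $d$. $\square$

## 5 Conclusion and outlook

Once each multiplied equation is read as two inequalities, the sufficiency of Conditions 1–3 follows by dropping non-negative terms twice. Their necessity fails in general, but holds for systems of inequalities without identically vanishing products. Linearizations built from the conditions thus remain correct. As Sect. 4.1 shows, they may contain more constraints than consistency requires. It would be useful to identify classes of equations for which such savings can be detected efficiently.

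## References

- Adams WP, Sherali HD (1986) A tight linearization and an algorithm for zero-one quadratic programming problems. *Manag Sci* 32(10):1274–1290
- Glover F, Woolsey E (1974) Converting the 0–1 polynomial programming problem to a 0–1 linear program. *Oper Res* 22(1):180–182
- Karp RM (1972) Reducibility among combinatorial problems. In: *Complexity of computer computations*. Plenum Press, New York, pp 85–103
- Liberti L (2007) Compact linearization for binary quadratic problems. *4OR* 5(3):231–245
- Liberti L, Pantelides CC (2006) An exact reformulation algorithm for large nonconvex NLPs involving bilinear terms. *J Glob Optim* 36:161–189
- Mallach S (2017) Compact linearization for binary quadratic problems subject to linear equations. arXiv:1712.05872
- Mallach S (2018a) Compact linearization for binary quadratic problems subject to assignment constraints. *4OR* 16:295–309
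- Mallach S (2018b) Compact linearization for binary quadratic problems comprising linear constraints. arXiv:1808.08806
- Mallach S (2021) Inductive linearization for binary quadratic programs with linear constraints. *4OR* 19:549–570
- Punnen AP, Kaur N (2024) Revisiting some classical linearizations of the quadratic binary optimization problem. arXiv:2404.09437
- Sherali HD, Adams WP (1999) *A reformulation-linearization technique for solving discrete and continuous nonconvex problems*. Kluwer, Dordrecht
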